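# Exact Recovery with Light Self-Loops: Sharp Thresholds for Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On the Contextual Stochastic Block Model (CSBM) with $N$ nodes, Wang and Wang showed that one graph convolution with a tuned self-loop of order $\log N$ reaches the information-theoretic threshold $(\sqrt a-\sqrt b)^2+c=2$ for exact recovery. We determine how far this self-loop can be lightened. Above the connectivity threshold, any weight strictly between the orders $\sqrt{\log N}$ and $\log N$ suffices for a two-layer residual network. With a weight $O(\sqrt{\log N})$, no Graph Convolutional Network (GCN) of fixed depth reaches the threshold, whatever its width and activation. For the standard GCN of Kipf and Welling with $2\ell+1\ge3$ layers and $a+b>2$, the threshold is exactly
$$(\sqrt a-\sqrt b)^2+\frac{\ell}{\ell+1}\,c=2 .$$
For other normalizations and self-loops, the lost fraction of the feature signal is a Christoffel function. The lower bound also covers arbitrarily trained networks, up to a capacity whose exponent is optimal.

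## 1. Introduction

GCNs [14] classify the nodes of a graph by alternating neighborhood averages with nonlinear maps. A standard benchmark for their theory is the CSBM [11]. It pairs a two-community random graph, with edge intensities $a$ and $b$, with Gaussian features of strength $c$. At logarithmic degree, the boundary for recovering every label is $I=1$, where [2, 20]
$$I:=\tfrac12\big[(\sqrt a-\sqrt b)^2+c\big].$$

Wang and Wang [20] proved that a linear GCN reaches this boundary when its self-loop weight is $\rho\approx 2c\log N/\log(a/b)$. This is comparable to the total weight of all neighbors, whereas the usual architecture takes $\rho=1$. A deeper nonlinear network might not need so heavy a loop, because a node's feature returns to it along closed walks. This raises three questions.

1. Can depth, width and nonlinearity replace the heavy self-loop?
2. If not, what is the exact recovery threshold of the standard GCN?
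3. How light can the self-loop be before optimality is lost?

### 1.1. Related work

*Graph convolutions on the CSBM.* Gains in separability from convolution were established in [7, 8], and [8] observed that a convolution in the first layer can be harmful for XOR-type features. Sufficient conditions for exact recovery by repeated corrected convolutions at polylogarithmic degree appear in [21, 10]. At bounded degree, [6] studies the value of depth for a rule that reads the raw features. The closest work is [20]. Its GCN theorems are achievability results, and its converse is the general bound $I<1$.

*Self-loops.* Separating a node's own feature from those of its neighbors is advocated in [23]. Lampert and Scholtes [16] compared the returning walks with and without self-loops and observed an effect of the parity of the depth. Duranthon and Zdeborová [13] used the replica method to predict that deep linear GCNs come close to Bayes optimality at constant signal-to-noise ratio. Their self-loops are on the scale of the square root of the degree.

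*Limitations of message passing.* Lower bounds are known for worst-case problems [18], polynomial features [19], and Lipschitz networks on contaminated geometric graphs [15]. We know of no earlier exact recovery threshold for nonlinear GCNs that depends on depth.

### 1.2. Main contributions

1. We prove an impossibility result for every local network that begins with a graph convolution with a light self-loop. Its exponent $I_k$ is strictly less than $I$ at every depth $k$.
2. We attain $I_k$ within that class. With one more layer, we attain it by ReLU GCNs.
3. We obtain the exact threshold of the Kipf–Welling GCN at every odd depth $k\ge3$. The depth needed for exact recovery is $c/(I-1)+O(1)$.
4. We identify $\sqrt{\log N}$ as the critical order of the self-loop.

## 2. Preliminaries

### 2.1. Semi-supervised CSBM

The nodes are split into a labeled set $V_{\mathbb L}$ of size $n$ and a test set $V_{\mathbb U}$ of size $m$, with $N=n+m$. The label vectors $y_{\mathbb L}$ and $y_{\mathbb U}$ are independent and uniform among sign vectors with sum zero. Given $y$, edges appear independently, with probability $\alpha$ within classes and $\beta$ between them. The adjacency matrix is $A$. The features are
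$$X=\theta y\mu^\top+Z\in\mathbb R^{N\times d},$$
where $\mu$ is a unit vector and $Z$ is an independent standard Gaussian matrix. We condition on $\mu$ throughout.

The error count of an estimator is
$$\operatorname{err}(\hat y)=\min_{s=\pm1}\#\{i\in V_{\mathbb U}:\hat y_i\ne sy_i\}.$$
*Exact recovery* means that $\operatorname{err}(\hat y)=0$ with probability tending to one (w.h.p.).

### 2.2. Graph convolutional networks

Put $\Delta=N(\alpha+\beta)/2$ and fix $\gamma\in[0,1)$. For a deterministic self-loop weight $\rho=\rho_N$, define
$$\hat A=\Delta^{-1/2}R^{-\gamma}(A+\rho\,\mathrm{Id})R^{-\gamma},\qquad R=\operatorname{diag}\Big(\frac{\max\{\deg_j+|\rho|,1\}}{\Delta}\Big).$$
This family of normalizations is discussed in [12]. Up to a scalar, $\gamma=0$ is the convolution of [20], and $(\gamma,\rho)=(1/2,1)$ is that of Kipf and Welling.

A *residual ReLU GCN* of depth $k$ computes
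$$H^{(1)}=\operatorname{ReLU}(\hat AXW_1+\mathbf 1b_1^\top),$$
$$H^{(l)}=\operatorname{ReLU}(\hat AH^{(l-1)}W_l+H^{(l-1)}W_l'+\mathbf 1b_l^\top)\qquad(2\le l\le k),$$
and returns $\operatorname{sign}(H^{(k)}w_{\rm out})$, with $\operatorname{sign}(0)=-1$. It is *plain* if all $W_l'$ vanish.

Our lower bound concerns a much larger class. Let $B_k(i)$ be the ball of radius $k$ around $i$ in the graph.

**Definition 2.1.** A *depth-$k$ rule* is a measurable estimator $f(A,y_{\mathbb L},\mu,X)\in\{\pm1\}^{V_{\mathbb U}}$ in which $f_i$ depends on $X$ only through the rows $(\hat AX)_j$ with $j\in B_{k-1}(i)$. A family of rules has *capacity* at most $\kappa$ if, on every input, its members produce at most $e^\kappa$ distinct vectors.

A depth-$k$ GCN with fixed weights is a depth-$k$ rule, for any width and activation. A rule may also use the entire graph, the training labels and $\mu$. Rescaling the rows of $\hat A$ does not change the class, so $\gamma=0$ includes mean aggregation.

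Training is modeled by selecting a rule from a family after seeing the data. We assume that events of the form "some member of the family makes at most $t$ errors" are measurable. This holds for countable families and for ReLU networks.

## 3. Main results

**Assumption 3.1.** Let $q=\log m$ and $n/N\to\tau\in(0,1)$. For positive constants $a\neq b$ and $c$,
$$\alpha=aq/N,\qquad \beta=bq/N,\qquad \theta^2/q\to c .$$
The depth $k$ is fixed and $d$ is arbitrary. Except in Theorem 3.5, the self-loop is *light*, meaning that $\rho/\sqrt\Delta\to\sigma\in\mathbb R$.

When $d=o(N\log N)$, which covers all the exact recovery theorems for GCNs in [20], our $(a,b,c)$ is their $(a_\tau,b_\tau,c_\tau)$.

Write $\nu=(a+b)/2$, so that $\Delta=\nu q$, and let $r_0=\sqrt{ab}/\nu<1$. For $r>0$, set
$$G(r)=\nu\Big(1-r+r\log\frac r{r_0}\Big).$$
This is the exponent of the probability that a node has $r\Delta$ neighbors, split evenly between the classes. Its minimum is $G(r_0)=(\sqrt a-\sqrt b)^2/2$. Next, define
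$$\omega_0=1,\qquad\omega_1=-\sigma/r,\qquad\omega_{l+1}=-\sigma\omega_l-\omega_{l-1},\tag{3.1}$$
$$\eta_k(r)=1-\Big(1+r^{1-2\gamma}\sum_{l=1}^k\omega_l^2\Big)^{-1}.$$
The *depth-$k$ rate function* is
$$I_k=\inf_{r>0}\Big\{G(r)+\frac c2\,\eta_k(r)\Big\}.$$
Taking $r=r_0$ gives
$$I_k\le I-\frac c2\big(1-\eta_k(r_0)\big)<I.\tag{3.2}$$

### 3.1. Limits of networks that begin with a convolution

**Theorem 3.2 (Impossibility).** Let $0<\varepsilon<1-I_k$, and let $\mathcal F$ be a family of depth-$k$ rules of capacity at most $N^{1-I_k-\varepsilon}$. Then w.h.p.
$$\min_{f\in\mathcal F}\operatorname{err}(f)\ge N^{1-I_k-\varepsilon}.$$
In particular, consider a depth-$k$ ReLU GCN with at most $N^{1-I_k-2\varepsilon}$ real parameters. W.h.p., every setting of its parameters makes at least $N^{1-I_k-\varepsilon}$ errors.

The second statement holds for every training method, even one that sees the test labels. If the weights are independent of the sample, the capacity is zero and the size of the network is unrestricted.

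The proof, in Appendix A, rests on a local null vector. Around a node $i$ of degree $r\Delta$ the graph is a tree, and there is a vector $v$ with $v_i\ne0$ such that $\hat Av$ vanishes on $B_{k-1}(i)$. The network cannot see the component of the signal $\theta y_ie_i$ along $v$. This removes a fraction $1-\eta_k(r)$ of its squared length.

### 3.2. Networks that attain the limit

**Theorem 3.3 (Achievability).** Let $a+b>2$ and $\varepsilon>0$. Each of the following classes contains a classifier with $\operatorname{err}\le N^{1-I_k+\varepsilon}$ w.h.p.:

- (a) depth-$k$ rules;
- (b) residual ReLU GCNs of depth $k+1$ and width bounded independently of $N$;
- (c) plain ReLU GCNs of depth $\max\{k+1,3\}$, provided that $\rho\ne0$.

The weights in (b) and (c) depend only on $\varepsilon$, the model parameters and $\mu$. If $I_k>1$, all three classes achieve exact recovery.

The condition $a+b>2$ says that the graph is above the connectivity threshold. The width in (c) depends on $N$ and is not quantified. In (b), $\mu$ can be estimated from the labeled nodes (Remark B.4).

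Part (a) shows that both exponents in Theorem 3.2 are optimal. For the capacity, modify this rule in all possible ways on at most $N^{1-I_k+\varepsilon}$ nodes. The resulting family has capacity $N^{1-I_k+\varepsilon+o(1)}$ and w.h.p. contains a perfect classifier.

### 3.3. The standard GCN

If $\sigma=0$, the sequence (3.1) is $1,0,-1,0,1,\dots$. With $\ell=\lfloor k/2\rfloor$, we obtain
$$\eta_k(r)=\frac{\ell r^{1-2\gamma}}{1+\ell r^{1-2\gamma}}.\tag{3.3}$$
Thus $I_{2\ell+1}=I_{2\ell}$, and at odd depth the additional layer in Theorem 3.3 costs nothing. For $\gamma=1/2$, the dependence on $r$ also disappears.

**Corollary 3.4.** For the Kipf–Welling convolution,
$$I_k=\frac12\Big[(\sqrt a-\sqrt b)^2+\frac{\lfloor k/2\rfloor}{\lfloor k/2\rfloor+1}\,c\Big].$$
If $I_k<1$, depth-$k$ GCNs fail at exact recovery in the sense of Theorem 3.2. If $I_k>1$, $a+b>2$ and $k\ge3$ is odd, then a plain depth-$k$ ReLU GCN achieves exact recovery, and so does a residual one of bounded width.

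A standard GCN with two or three layers therefore loses at least half of the feature signal. Since $I_k=I-c/(2\ell+2)$, the depth needed when $I>1$ and $a+b>2$ is $c/(I-1)+O(1)$. It diverges at the boundary that [20] reaches with one convolution.

Sum and mean aggregation ($\gamma=0$) are strictly worse for $k\ge2$, as one sees by taking $r=r_0<1$ in (3.3). For them, letting $r\to0$ also gives $I_k\le(a+b)/2$. So when $a+b<2$ they fail at every fixed depth and for every $c$, although for $c>2$ the rule $\operatorname{sign}(X\mu)$ succeeds without the graph.

### 3.4. The critical self-loop weight

**Theorem 3.5.**

- (a) If $a+b>2$ and $\sqrt q\ll|\rho|\ll q$, then Theorem 3.3 holds with $k=1$ and with $I$ in place of $I_k$. Thus two residual layers, or three plain layers, reach the information-theoretic threshold.
- (b) Fix $C$, $k$, and $a,b$ with $(\sqrt a-\sqrt b)^2<2$. There is an open interval of values of $c$ on which $I>1$, yet no depth-$k$ rule with $|\rho|\le C\sqrt q$ achieves exact recovery.

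In part (a), the self-loop needs no tuning within the stated window.

## 4. A numerical example

Take $(a,b,c)=(4,1,1.15)$, so that $I=1.075$. Corollary 3.4 gives the following asymptotic exponents.

| depth $k$ | 1 | 2, 3 | 4, 5 | 12, 13 | 14, 15 |
|---|---|---|---|---|---|
| $I_k$ | 0.500 | 0.788 | 0.883 | 0.993 | 1.003 |

One convolution with the self-loop of [20] recovers all labels. So does a two-layer residual GCN with $\rho=(\log N)^{0.51}$. Every standard GCN with at most 13 layers fails, and one with 15 layers succeeds.

## 5. Discussion and conclusion

The heavy self-loop of [20] protects a node's own feature from the first convolution. Its weight can be lowered to just above $\sqrt{\log N}$, and no further. Our lower bound does not apply to architectures that keep the raw feature on a separate channel or transform the features nonlinearly before the first convolution.

Three questions remain open. First, at even depth $2\ell\ge4$ we only place the exponent of the standard GCN between $I_{2\ell-2}$ and $I_{2\ell}$, although the exponent of depth-$2\ell$ rules is exactly $I_{2\ell}$. Depth two is likewise undetermined. Second, our constructions need $a+b>2$. Third, we do not show that gradient descent finds the networks of Theorem 3.3.

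## Appendix A. Limits of depth-$k$ rules

Choose $r>0$ with $G(r)+\frac c2\eta_k(r)<I_k+\varepsilon/2$, and put $D=2\lfloor r\Delta/2\rfloor$. As in [1], we look for errors inside a thin set. Fix $T\subset V_{\mathbb U}$ of size $\lfloor N/q^{2k+1}\rfloor$.

Call $i\in T$ *tied* if it has exactly $D/2$ neighbors in each class outside $T$. Call a tied node *good* if:

- (i) no other node of $T$ lies within distance $2k$ of it;
- (ii) $B_k(i)$ induces a tree;
- (iii) every node of $B_k(i)\setminus\{i\}$ has degree within $\Delta^{2/3}$ of $\Delta$.

The set $S$ of good nodes is a function of $(A,y_{T^c})$.

### A.1. Good nodes and their null vectors

**Lemma A.1.** W.h.p., $S$ contains at least $M=\lfloor N^{1-G(r)-\varepsilon/4}\rfloor$ nodes of each class.

*Proof.* W.h.p., each class has at least $|T|/3$ members in $T$. Condition on such a $y$. For $i\in T$, the two neighbor counts outside $T$ are independent binomials with means $(a/2+o(1))q$ and $(b/2+o(1))q$. By Stirling's formula,
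$$\mathbb P(i\text{ is tied})=e^{-\Delta+o(q)}\frac{(\sqrt{ab}\,q/2)^D}{((D/2)!)^2}=N^{-G(r)+o(1)}.$$
These events involve disjoint sets of edges. The number of tied nodes in each class is therefore binomial, with mean $N^{1-G(r)+o(1)}\to\infty$.

Now condition on the edges from a tied node $i$ to $T^c$. All other edges remain independent, each with probability $O(q/N)$. We bound the three ways in which $i$ can fail to be good.

- The expected number of paths of length at most $2k$ from $i$ to $T\setminus\{i\}$ is $O(q^{2k}|T|/N)=o(1)$.
- A cycle in $B_k(i)$ gives a connected subgraph through $i$ with at most $2k+1$ nodes and as many edges as nodes. The expected number of these is $O(q^{2k+1}/N)$.
- The expected number of paths of length between $1$ and $k$ from $i$ is $O(q^k)$. Given such a path, its endpoint violates (iii) with probability $e^{-\Omega(q^{1/3})}$.

A tied node is thus good with probability $1-o(1)$. Markov's inequality, applied to the tied nodes that are not good, finishes the proof. ∎

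**Lemma A.2.** For every good $i$ there is a vector $h$, determined by $A$ and supported on $B_k(i)$, such that
$$(\hat Ah)_j=\hat A_{ji}\quad\text{for all }j\in B_{k-1}(i),\qquad\|h\|^2=\eta_k(r)+o(1).$$
The error term is uniform over good nodes.

*Proof.* Root the tree $B_k(i)$ at $i$. Set $u_i=1$, and $u=0$ outside the ball. If $j$ has depth less than $k$ and $n_j$ children, give each child the value
$$-\big(\rho u_j+u_{\mathrm{parent}(j)}\big)/n_j,$$
omitting the parent term when $j=i$. Then $(A+\rho\,\mathrm{Id})u$ vanishes on $B_{k-1}(i)$.

We have $n_i=(r+o(1))\Delta$, and $n_j=(1+o(1))\Delta$ otherwise. By induction and (3.1), every node at depth $l\ge1$ has value $\Delta^{-l/2}(\omega_l+o(1))$. There are $(r+o(1))\Delta^l$ such nodes.

Put $v=R^\gamma u$. Then $\hat Av$ vanishes on $B_{k-1}(i)$, and
$$v_i^2=r^{2\gamma}+o(1),\qquad\|v\|^2=r^{2\gamma}+r\sum_{l=1}^k\omega_l^2+o(1).$$
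Take $h=e_i-v_iv/\|v\|^2$. Its squared norm is $1-v_i^2/\|v\|^2=\eta_k(r)+o(1)$. ∎

### A.2. Proof of Theorem 3.2

*Step 1: labels that the graph does not reveal.* On the event of Lemma A.1, choose $M$ nodes of each class uniformly from $S$, and let $Q$ be their union. We claim that, given $(A,Q,y_{Q^c})$, the vector $y_Q$ is uniform among balanced sign vectors.

To see this, replace $y_Q$ by another balanced vector. The prior probability of $y$ is unchanged. So are $S$, its two class sizes, and hence the probability of selecting $Q$. Finally, $\mathbb P(A\mid y)$ depends on a balanced $y$ only through the number of edges within classes. Each node of $Q$ has all its neighbors outside $T$ and contributes $D/2$ such edges, whatever its label. This proves the claim.

Condition on $(A,Q,y_{Q^c})$. Let $\mathbb P'$ be the law under which the entries of $y_Q$ are independent fair signs. Balance has $\mathbb P'$-probability at least $1/(2M+1)$. The true conditional probability of any event is therefore at most $2M+1$ times its $\mathbb P'$-probability.

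*Step 2: independent Gaussian tests.* For $i\in Q$, let $h^{(i)}$ be given by Lemma A.2. Let $Y_i$ consist of the rows indexed by $B_k(i)$ of
$$\theta y_ih^{(i)}\mu^\top+Z.$$
These balls are disjoint, so the pairs $(y_i,Y_i)$ are independent under $\mathbb P'$. For $j\in B_{k-1}(i)$,
$$(\hat AX)_j=\sum_{u\in B_k(i)}\hat A_{ju}(Y_i)_u+\theta\sum_{u\in B_k(i)\setminus\{i\}}\hat A_{ju}y_u\mu^\top .$$
The second sum is fixed by the conditioning. Hence the predictions on $Q$ of every depth-$k$ rule are functions of $Y=(Y_i)_{i\in Q}$.

Let $\pi_i$ be the smaller of the two posterior probabilities of $y_i$ given $Y_i$. Its mean is the Bayes error of a Gaussian test:
$$\mathbb E'\pi_i=\mathbb P\big(\mathcal N(0,1)>\theta\|h^{(i)}\|\big)=N^{-c\eta_k(r)/2+o(1)}.$$
Consequently, $\Lambda:=\sum_{i\in Q}\mathbb E'\pi_i\ge N^{1-I_k-3\varepsilon/4-o(1)}$.

*Step 3: a union bound.* Put $t=N^{1-I_k-\varepsilon}$. Given $Y$, the rules in $\mathcal F$ and their negatives produce at most $2e^t$ vectors on $Q$. The number $E$ of errors of any one of these vectors satisfies
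$$\mathbb E'[e^{-E}\mid Y]\le\prod_{i\in Q}(1-\pi_i/2).$$
Apply Markov's inequality, sum over the vectors, and average over the independent $Y_i$. This gives
$$\mathbb P'\Big(\min_{f\in\mathcal F}\operatorname{err}(f)\le t\Big)\le2\exp(2t-\Lambda/2).$$
Since $t$ is a positive power of $N$ and $\Lambda/t\to\infty$, the bound tends to zero even after multiplication by $2M+1$.

*Step 4: capacity of ReLU networks.* We use the counting argument of [9]. By [5, Theorem 8.3], if $K\ge P$ polynomials $p_j$ in $P$ real variables have degree at most $s$, then $(\mathbf 1\{p_j>0\})_{j\le K}$ takes at most $2(2eKs/P)^P$ values.

Fix the input of a network with $P$ parameters. Each layer, including the output, has at most $NP$ pre-activations over all nodes. Once the signs in earlier layers are fixed, these are polynomials of degree at most $k+1$ in the parameters. The number of output vectors is therefore at most
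$$\big[2\,(2eN(k+1))^P\big]^{k+1}.$$
The capacity is $O(P\log N)$, which proves the last assertion. ∎

## Appendix B. Construction of optimal networks

Assume $a+b>2$ and condition on $y$. Write $r_i=\deg_i/\Delta$. All error terms are uniform in $i$.

### B.1. Local structure

Call a node *regular* if its number of neighbors in each of the four groups (labeled or unlabeled, positive or negative) is within $q^{9/10}$ of its mean.

**Lemma B.1.** There are constants $0<r_-<r_+$ such that the following event $\mathcal E$ holds w.h.p. For every $i$:

- (E1) $r_i\in[r_-,r_+]$;
- (E2) $B_{k+1}(i)$ induces a tree with at most one additional edge;
- (E3) $B_k(i)$ contains fewer than $s=\lceil q^{1/4}\rceil$ irregular nodes.

*Proof.* The Chernoff bound for either tail of $\deg_i$ at $r\Delta$ is $N^{-\nu(1-r+r\log r)+o(1)}$. Since $\nu>1$, this is $o(1/N)$ for small $r$ and for large $r$. This gives (E1).

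A violation of (E2) gives a subgraph with $t\le4k+5$ nodes and $t+1$ edges. The expected number of these is $q^{O(1)}/N$.

A violation of (E3) gives a tree on $t\le ks+1$ nodes, with $s$ marked nodes that are irregular. There are at most $\binom Ntt^{t-2}2^t\le(2eN)^t$ marked trees, and each is present with probability at most $(Cq/N)^{t-1}$. At each marked node, one of the four neighbor counts *outside the tree* must deviate from its mean by $q^{9/10}/2$. These $s$ events are independent of each other and of the tree's edges. By Bernstein's inequality, each has probability $e^{-\Omega(q^{4/5})}$. The union bound is
$$N\exp\big(O(s\log q)-\Omega(q^{21/20})\big)=o(1).\qquad∎$$

We work on $\mathcal E$ from now on. Whenever $\rho=o(q)$, we have $R_{jj}=r_j+o(1)$, and this equals $1+o(1)$ at regular nodes. Hence, uniformly over $\phi\in[-1,1]^N$,
$$(\hat A\phi)_i=\Delta^{-1/2}r_i^{-\gamma}\Big(\sum_{j\sim i}\phi_j+o(q)\Big).\tag{B.1}$$
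In particular,
$$\hat r_i:=\big((\hat A\mathbf 1)_i/\sqrt\Delta\big)^{1/(1-\gamma)}=r_i+o(1).$$

The next lemma shows that a polynomial filter recovers everything that Lemma A.2 leaves visible. Its proof uses the radial tridiagonalization familiar from [4].

**Lemma B.2.** For $l\le k$, we have $\|\hat A^le_i\|=O(1)$ and $\max_{u\ne i}|(\hat A^l)_{ui}|=O(q^{-1/2})$. Moreover, there are continuous functions $p_1,\dots,p_k$ on $(0,\infty)$ such that $w=\sum_{l=1}^kp_l(\hat r_i)\hat A^le_i$ satisfies
$$w_i=\eta_k(r_i)+o(1),\qquad\|w\|^2=\eta_k(r_i)+o(1),\qquad\max_{u\ne i}|w_u|=O(q^{-1/2}).\tag{B.2}$$

*Proof.* Only the submatrix of $\hat A$ on $B_k(i)$ matters. Let $A_0$ be the adjacency matrix of a breadth-first tree of this ball, and put $\hat A_0=\Delta^{-1/2}R^{-\gamma}(A_0+\rho\,\mathrm{Id})R^{-\gamma}$ on the ball.

The adjacency norm of a tree is at most twice the square root of its maximum degree, so $\|\hat A_0\|=O(1)$. The possible additional edge contributes $O(q^{-1/2})$ in norm. Thus
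$$\|\hat A^le_i-\hat A_0^le_i\|=O(q^{-1/2}).$$
The diagonal entries of $\hat A_0$ are $O(1)$, its other entries are $O(q^{-1/2})$, and every node has $O(q)$ children. Induction on $l$ gives $(\hat A_0^le_i)_u=O(q^{-\operatorname{depth}(u)/2})$. This proves the first assertion.

Write $r=r_i$. Let $f_0=e_i$, and for $1\le l\le k$ let $f_l$ be the indicator of depth $l$ divided by $\sqrt{r\Delta^l}$. At each depth from $1$ to $k-1$, all but $s$ nodes have $(1+o(1))\Delta$ children, and the rest have $O(q)$. The orthogonal vectors $f_l$ therefore have norm $1+o(1)$. Up to errors of norm $o(1)$,
$$\Delta^{-1/2}A_0f_l=\begin{cases}\sqrt rf_1,&l=0,\\ \sqrt rf_0+f_2,&l=1<k,\\ f_{l-1}+f_{l+1},&2\le l<k.\end{cases}$$
With the same precision, $R^{-\gamma}f_0=r^{-\gamma}f_0$ and $R^{-\gamma}f_l=f_l$ for $l\ge1$.

Let $J=J(r)$ be the symmetric tridiagonal matrix indexed by $0,\dots,k$, with diagonal $(\sigma r^{-2\gamma},\sigma,\dots,\sigma)$ and off-diagonal $(r^{1/2-\gamma},1,\dots,1)$. All the operators above have bounded norm, so for $l\le k$,
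$$\Big\|\hat A^le_i-\sum_{j=0}^k(J^le_0)_jf_j\Big\|=o(1).\tag{B.3}$$

Let $\bar v=(r^\gamma,\sqrt r\,\omega_1,\dots,\sqrt r\,\omega_k)$. By (3.1), $J\bar v$ vanishes in coordinates $0,\dots,k-1$. The last nonzero coordinate of $J^le_0$ is the one with index $l$. Hence $Je_0,\dots,J^ke_0$ are linearly independent and orthogonal to $\bar v$, so they form a basis of $\bar v^\perp$. Define $p_l(r)$ by
$$\sum_{l=1}^kp_l(r)J^le_0=e_0-\bar v_0\bar v/\|\bar v\|^2.$$
These coefficients are continuous in $r$. The right side has zeroth coordinate and squared norm both equal to $\eta_k(r)$. Now (B.3) and $\hat r_i=r+o(1)$ give (B.2). ∎

The number $1-\eta_k(r)$ is the degree-$k$ Christoffel function at $0$ associated with the Jacobi coefficients of $J$. For the Kipf–Welling convolution these are the coefficients of the semicircle law, whatever the value of $r$.

### B.2. The score and its large deviations

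We refine a preliminary estimate by a local likelihood ratio, following the usual two-stage approach [1]. Put $\zeta=Z\mu$ and $g=\hat AX\mu=\hat A(\theta y+\zeta)$. Call $\phi\in[-1,1]^N$ *admissible* if it agrees with $y$ at every regular node. We use two examples.

First, a regular node $u$ satisfies $\sum_{j\sim u}y_j=y_u(a-b)q/2+o(q)$. The sum over its labeled neighbors is $\tau y_u(a-b)q/2+o(q)$. Therefore
$$\phi^{\rm lab}_u=\operatorname{sign}\Big((a-b)\sum_{j\sim u,\ j\in V_{\mathbb L}}y_j\Big)$$
is admissible.

Second, the rows of $\hat A$ have norm $O(1+|\rho|/\sqrt q)=o(\sqrt q)$, so $\|\hat A\zeta\|_\infty=o(q)$ w.h.p. By (B.1), $(a-b)y_ug_u$ is then positive and of order $q$ at every regular node. Hence $\phi^{\rm net}$, obtained by clipping $\operatorname{sign}(a-b)g$ to $[-1,1]$, is admissible w.h.p.

Define the score
$$L_i=\log(a/b)\sqrt\Delta\,\hat r_i^{\,\gamma}(\hat A\phi)_i+2\theta^2\eta_k(\hat r_i)\phi_i+2\theta\sum_{l=1}^kp_l(\hat r_i)\big(\hat A^{l-1}g-\theta\hat A^l\phi\big)_i .$$
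Set it to zero if $(\hat A\mathbf 1)_i\le0$, which does not happen on $\mathcal E$.

**Proposition B.3.** Suppose that $\phi$, which may depend on all the data, is admissible w.h.p. Then w.h.p. all but at most $N^{1-I_k+\varepsilon}$ nodes satisfy $y_iL_i\ge\varepsilon q/2$.

*Proof.* Since $\hat A$ is symmetric, the last sum in $L_i$ equals $\langle w,\theta(y-\phi)+\zeta\rangle$. By (E3) and (B.2),
$$\langle w,y-\phi\rangle=\eta_k(r_i)(y_i-\phi_i)+o(1).$$
The terms involving $\phi_i$ cancel. With $s_i=y_i\sum_{j\sim i}y_j$, equation (B.1) gives $y_iL_i=L_i^*+o(q)$, where
$$L_i^*=\log(a/b)\,s_i+2\theta^2\eta_k(r_i)+2\theta y_i\langle w,\zeta\rangle .$$
This variable does not involve $\phi$, and $w$ depends only on $A$. On $\mathcal E$, the Gaussian moment formula and (B.2) yield
$$\mathbb E[e^{-L_i^*/2}\mid A]=(b/a)^{s_i/2}\exp\big(-\tfrac c2\eta_k(r_i)q+o(q)\big).$$

Under the weight $(b/a)^{s_i/2}$, each edge at $i$ contributes $\sqrt{\alpha\beta}$, whichever class it leads to. Thus for $D\in[r_-\Delta,r_+\Delta]$,
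$$\mathbb E\big[(b/a)^{s_i/2}\mathbf 1\{\deg_i=D\}\big]\le\binom ND(\alpha\beta)^{D/2}e^{-\Delta+o(1)}\le e^{-qG(D/\Delta)+o(1)}.$$
Summing over the $O(q)$ values of $D$ gives $\mathbb E[\mathbf 1_{\mathcal E}e^{-L_i^*/2}]\le N^{-I_k+o(1)}$. Hence
$$\mathbb P(\mathcal E,\ L_i^*\le\varepsilon q)\le N^{-I_k+\varepsilon/2+o(1)}.$$
Markov's inequality for the number of such nodes completes the proof. ∎

### B.3. Proof of Theorem 3.3

**(a)** With $\phi=\phi^{\rm lab}$, the score $L_i$ uses $X$ only through the entries of $g$ on $B_{k-1}(i)$. So $\operatorname{sign}(L)$ is a depth-$k$ rule, and Proposition B.3 applies.

**(b)** Take $\phi=\phi^{\rm net}$. Each of $g$, $\phi$ and $\mathbf 1$ is a linear combination of a bounded number of first-layer units. Since $x=\operatorname{ReLU}(x)-\operatorname{ReLU}(-x)$, each later layer can keep the existing vectors and append their products with $\hat A$. The pre-activations of layer $k+1$ can therefore be arbitrary affine functions of
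$$t_i=\Big(\frac{(\hat A\mathbf 1)_i}{\sqrt\Delta},\ \frac{(\hat A\phi)_i}{\sqrt\Delta},\ \phi_i,\ \big((\theta^{-1}\hat A^{l-1}g-\hat A^l\phi)_i\big)_{l=1}^k\Big).$$

The last $k$ coordinates equal $\langle\hat A^le_i,\,y-\phi+\zeta/\theta\rangle$. By Lemma B.2, (E3) and a Gaussian union bound, they are w.h.p. bounded by a constant. Together with (B.1), this places every $t_i$ in a fixed compact set on which the first coordinate is positive.

On that set, $L_i/q=F(t_i)+o(1)$ for a continuous function $F$ that does not depend on $N$. Linear combinations of ReLU units are dense in the continuous functions on a compact set [17]. So a last layer of bounded width approximates $F$ within $\varepsilon/4$, and Proposition B.3 applies.

**(c)** We use injective aggregation [22], with the random values $g_u$ serving as node identifiers, as in [3]. The new point is that a node must recognize its own state among the averaged states.

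By (E1) and (E2), two distinct nodes cannot have the same neighbors outside the pair. In particular, the rows of $\hat A$ are distinct, so the $g_u$ are almost surely distinct. For each $N$, we can thus choose finitely many disjoint closed intervals of length at most $1/N$ such that w.h.p. the $g_u$ lie in $N$ different intervals.

Let $C^1_u$ be the interval containing $g_u$. Define signed measures recursively by
$$C^{l+1}_u=\sum_j\hat A_{uj}\,\delta_{C^l_j}.$$
For fixed $N$ and $l$, these take finitely many values. Every function on a finite subset of Euclidean space is a linear combination of ReLU units. The same is true of the indicators of our intervals, restricted to their union. By induction, a plain GCN can therefore compute the one-hot encoding of $C^l_u$ as a linear function of its $l$-th layer. It remains to show that $C^{k'}_i$ determines the score, where $k'=\max\{k+1,3\}$.

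Identify nodes with their intervals. Since $\rho\ne0$, the support of $C^2_j$ is $B_1(j)$. These supports are distinct, so $C^3_i$ lists the measures $C^2_j$ for $j\in B_1(i)$. Among their supports:

- $B_1(i)$ is the only one that meets every other in at least two points;
- $i$ is the only point common to all of them.

If either uniqueness claim failed, all neighbors of $i$ would lie in one component of $B_2(i)\setminus\{i\}$. Since $\deg_i\ge3$, this would need two edges outside the breadth-first tree, contradicting (E2). Hence $C^3_i$ determines $C^2_i$ and $C^1_i$.

For $l\ge3$, suppose that a fixed map sends $C^l_j$ to $C^{l-1}_j$ for every $j$. Pushing $C^{l+1}_i$ forward by this map gives $C^l_i$. By induction, $C^{k'}_i$ determines all of $C^1_i,\dots,C^{k'}_i$.

Finally, $C^{l+1}_i$ determines $(\hat A^l\chi)_i$ whenever $\chi_u$ is a fixed function of $C^1_u$. Apply this to $\mathbf 1$, to the vector $g'$ of interval midpoints, and to $\phi=\operatorname{sign}((a-b)g')$, which is admissible w.h.p. Replacing $g$ by $g'$ changes $L_i$ by at most $q^{O(1)}/N$. Proposition B.3 concludes the proof. ∎

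**Remark B.4.** Suppose that $d\le N^{1-\delta}$ for some $\delta\in(0,1)$, and let $\hat\mu=(n\theta)^{-1}\sum_{j\in V_{\mathbb L}}y_jx_j$, where $x_j^\top$ is row $j$ of $X$. Separating the term $j=u$ and using Gaussian tail bounds gives, w.h.p.,
$$\max_u|\langle x_u,\hat\mu-\mu\rangle|=O\Big(\frac{d+q}{n\theta}+\sqrt{\frac{d+q}n}\Big)\le N^{-\delta/3}.$$
The network in (b) is a $q^{O(1)}$-Lipschitz function of $X\mu$ in the supremum norm. Its guarantee therefore holds with $\hat\mu$ in place of $\mu$.

### B.4. Proof of Theorem 3.5

**(a)** Take $k=1$, replace $\eta_k$ by the constant $1$, and set $p_1(r)=r^{2\gamma}\sqrt\Delta/\rho$. The vector $w=p_1(\hat r_i)\hat Ae_i$ has $w_i=1+o(1)$. It has $O(q)$ other nonzero entries, each of size $O(1/|\rho|)=o(q^{-1/2})$. Hence (B.2) holds.

Equation (B.1) and the admissibility arguments used only $\rho=o(q)$. Proposition B.3 therefore holds with exponent $\min_rG(r)+c/2=I$. The three constructions are unchanged, except that in (b) the last coordinate of $t_i$ is multiplied by $\sqrt\Delta/\rho$.

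**(b)** The number $\eta_k(r_0)$ does not depend on $c$ and is continuous in $\sigma$. So it is at most some $\bar\eta<1$ for $|\sigma|\le C/\sqrt\nu$. Since $G(r_0)<1$, there is an open interval of values of $c$ with
$$G(r_0)+c\bar\eta/2<1<G(r_0)+c/2=I.$$
Pass to a subsequence along which $\rho/\sqrt\Delta$ converges. By (3.2), $I_k<1$ along it, and Theorem 3.2 rules out exact recovery. ∎
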